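# Robust Regulation of Generic MIMO Systems: The Least Order of the Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** The internal model principle forces at least $p\nu$ states into a robustly regulating error feedback controller, where $p$ is the number of outputs and $\nu$ is the degree of the polynomial describing the unstable modes of the signal generator. This article asks how many states are needed for generic strictly proper rational plants with $m\ge p$ inputs and McMillan degree $n\ge p$. With complex coefficients the answer is
$$p\nu+\max\left\{0,\left\lceil\frac{n-mp-p\nu(m-1)}{m+p-1}\right\rceil\right\}.$$
This order allows the closed loop poles to be placed freely in the left half plane, and with any smaller order an open set of plants has no robust regulator. With real coefficients the least order is larger by at most $p-1$, and it is found exactly for $m=p=2$. The last result shows that real dynamic controllers may have more parameters than the closed loop has poles and still fail to stabilize an open set of plants.

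## 1. Introduction

Consider the feedback loop
$$e=y_r+y,\qquad u=Ce+d,\qquad y=Pu,$$
where $P$ is a strictly proper rational $p\times m$ matrix of McMillan degree $n$ and the reference $y_r$ comes from a signal generator $\Theta_r$. A robust regulator is a controller $C$ that stabilizes $P$ and keeps the error $e$ stable for every plant that it stabilizes. The subject of this article is the number of states that such a controller needs.

The internal model principle of Francis and Wonham (1975) and Davison (1976) gives a lower bound. In the formulation of Laakkonen (2017), the controller must contain the fractional ideal generated by the elements of $\Theta_r$. For rational functions the unstable part of this ideal is described by one polynomial $\phi$, say of degree $\nu$. This polynomial must divide the denominator of $C$ (Vidyasagar, 1985), so the order of $C$ is at least $p\nu$.

The usual designs add a separate stabilizer to the internal model. An observer leads to the order $p\nu+n$, and the compensator of Brasch and Pearson (1970) generically leads to $p\nu+\lceil n/p\rceil-1$. Smaller controllers have been sought by restricting the perturbations (Laakkonen and Paunonen, 2016) and by model reduction (Paunonen and Phan, 2018). Laakkonen (2020) parametrized all robust regulators, but the parametrization does not show which orders occur.

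Without an internal model the question belongs to geometric systems theory, which Laakkonen (2017) proposed as a framework for robust regulation; see Falb (1999) and Sottile (2000). Over $\mathbb C$, controllers of order $\ell$ place the poles of a generic plant exactly when $n\le mp+\ell(m+p-1)$ (Brockett and Byrnes, 1981; Rosenthal, 1994). The inequality is also necessary for generic stabilizability (Byrnes and Anderson, 1984; Ravi, Rosenthal and Wang, 1994). Over $\mathbb R$, Wang (1992) proved that strict inequality suffices for $\ell=0$. For general $\ell$, Rosenthal and Wang (1996) obtained the sufficient condition
$$n<mp+\ell(m+p-1)-\min\{(p-1)(\ell\bmod m),\,(m-1)(\ell\bmod p)\}.\tag{1}$$
The real counterexamples of Willems and Hesselink (1978) and Eremenko and Gabrielov (2002) concern $\ell=0$ and $n=mp$.

These results do not settle the regulation problem. The augmented plant $P/\phi$ is not generic, and treating it as a plant of degree $n+p\nu$ would suggest that the internal model makes stabilization harder. The main result, Theorem 3.1, shows instead that each state of the internal model takes care of its own pole and of $m-1$ poles of the plant. It gives the least order exactly over $\mathbb C$, and within $p-1$ states over $\mathbb R$.

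Theorem 4.1 gives the exact real order for $m=p=2$. It appears to be new even for $\nu=0$. In that case it shows that the remainder term in (1) cannot be removed, so Wang's theorem does not extend to dynamic controllers.

Three ideas are borrowed from the pole placement literature:

- the compactification of the controllers and the count of degenerate plants (Rosenthal, 1994);
- linearization at a dependent controller (Wang, 1992; Rosenthal and Wang, 1996), which Leventides and Karcanias (1998) also used for PI controllers;
- the passage from an omitted polynomial to non-stabilizability (Byrnes and Anderson, 1984).

The principal new steps are the elimination of $\phi$ in Lemma 3.3, the dimension estimate of Lemma 3.4, and the construction in Section 4.

## 2. Notations, Preliminary Results and the Problem Formulation

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. The polynomials of degree at most $k$ form the space $\Pi_k$. A nonzero polynomial is *Hurwitz* if its roots have negative real parts. The ring $\mathbf R$ of stable elements consists of the proper functions in $\mathbb K(s)$ with Hurwitz denominators. The *order* of a controller is its McMillan degree.

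The signal generator $\Theta_r$ is a fixed proper matrix over $\mathbb K(s)$ with $p$ rows. Let $\phi$ be the monic polynomial whose roots are the poles of $\Theta_r$ in the closed right half plane, each with the largest multiplicity that it has in any element. Put $\nu=\deg\phi$. The case $\nu=0$ is allowed and corresponds to plain stabilization.

**Definition 1.** A controller $C$ *stabilizes* $P$ if the transfer matrix from $(y_r,d)$ to $(e,u)$ is over $\mathbf R$. It is a *robust regulator* for $P$ if, in addition, $(I-P'C)^{-1}\Theta_r$ is over $\mathbf R$ for every plant $P'$ that $C$ stabilizes.

The internal model principle is used in the following form. It combines the standard polynomial stability test with Theorem 3.5 of Laakkonen (2017); see also Lemma 7.5.8 of Vidyasagar (1985).

**Theorem 2.1.** *Let $P=A^{-1}B$ and $C=ND^{-1}$ be left and right coprime polynomial factorizations, with $P$ strictly proper. Then $C$ is a robust regulator for $P$ if and only if $C$ is proper, the closed loop polynomial $\det(AD-BN)$ is Hurwitz, and $\phi$ divides every element of $D$.*

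It is assumed throughout that $m\ge p$ and $n\ge p$. If $\nu\ge1$, no robust regulator exists otherwise.

Let $\mathrm{Rat}_n(\mathbb K)$ be the manifold of strictly proper $p\times m$ plants of McMillan degree $n$. Put $n_i=\lfloor(n+p-i)/p\rfloor$ for $i=1,\dots,p$. Consider the vector space of pairs $(A,B)$ whose $i$th rows have degrees at most $n_i$ and $n_i-1$, respectively. The coprime pairs with $\deg\det A=n$ form a nonempty Zariski open subset. On this subset, $(A,B)\mapsto A^{-1}B$ is a continuous open map onto the open dense set of plants with observability indices $n_i$ (Kailath, 1980; Falb, 1999). Dense or open sets of pairs therefore give dense or open sets of plants.

**Definition 2.**

1. The *generic order* $q_{\mathbb K}$ is the least $q$ such that the plants having a robust regulator over $\mathbb K$ of order at most $q$ are dense in $\mathrm{Rat}_n(\mathbb K)$. These plants always form an open set.
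2. A plant is *assignable with order $q$* if, for every Hurwitz $f\in\mathbb K[s]$ of degree $n+q$, it has a robust regulator of order at most $q$ whose closed loop polynomial divides $f$.

**Problem 1.** Determine $q_{\mathbb K}$.

Following Martin and Hermann (1978), systems are viewed as vector bundles on the Riemann sphere. The sections of $\mathcal O(k)$ are identified with $\Pi_k$, and the value of a section at $\infty$ is its coefficient of $s^k$. Every bundle is a sum $\bigoplus\mathcal O(k_i)$. The $k_i$ are its *indices*, and it is *balanced* if they differ by at most one. The following standard facts are used.

- Being balanced is a Zariski open condition in families.
- Passing to a subsheaf does not increase the largest index. Passing to a quotient bundle does not decrease the smallest one.
- $\mathrm{Ext}^1(\mathcal O(x),\mathcal O(y))=0$ if and only if $x\le y+1$.
- If all indices are at least $-1$, the dimension $h^0$ of the space of sections equals degree plus rank.
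- The subbundles of $\mathcal O^u$ of rank $j$ and degree $-a$ depend on at most $au+j(u-j)$ parameters.

## 3. The Least Order of a Robust Regulator

For $\ell\ge0$ denote
$$d(\ell)=mp+p\nu(m-1)+\ell(m+p-1).$$
Let $\ell_{\mathbb C}$ be the least $\ell\ge0$ with $n\le d(\ell)$. Let $\ell_{\mathbb R}$ be the least $\ell\ge0$ with
$$n<d(\ell)-(p-1)(\ell\bmod m).\tag{2}$$

**Theorem 3.1.** *Let $m\ge p$ and $n\ge p$.*

1. *The complex generic order is $q_{\mathbb C}=p\nu+\ell_{\mathbb C}$. A dense set of complex plants is assignable with this order.*
2. *The real generic order satisfies $q_{\mathbb C}\le q_{\mathbb R}\le q_{\mathbb C}+p-1$. If $p\ge2$, a dense set of real plants is assignable with order $p\nu+\ell_{\mathbb R}$.*

In particular, the lower bound $p\nu$ is generically attained over both fields if $n<d(0)$, and over neither if $n>d(0)$.

**Example 1.** Let $m=p=3$, and let the reference consist of a constant and two sinusoids, so that $\nu=5$. For generic real plants of degree $38$, the $15$ states of the internal model suffice to place all $53$ closed loop poles. The two designs mentioned in the introduction use $53$ and $27$ states.

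The proof rests on five lemmas. The first two turn the problem into one about a linear projection of a projective variety, and the other three study that projection.

Fix $\ell\ge0$ and put
$$\bar n=n+p\nu,\qquad \delta=\bar n+\ell,\qquad \Delta=mp(\nu+1)+\ell(m+p).$$
Then $\Delta-\delta=d(\ell)-n$. Define the bundles
$$\mathcal E=\mathcal O^p\oplus\mathcal O(\nu)^m\ \subset\ \mathcal E^+=\mathcal O^p\oplus\mathcal O(\nu+1)^m,\qquad \mathcal Q=\bigoplus_{i=1}^p\mathcal O(n_i+\nu),$$
where the inclusion is the identity away from $\infty$. The bundle $\mathcal Q$ is balanced of degree $\bar n$.

Let $\mathcal M_n=\mathrm{Hom}(\mathcal E^+,\mathcal Q)$. It consists of the polynomial matrices $M=[M_1\ \ M_2]$ whose blocks have $p$ and $m$ columns, with $i$th rows of degrees at most $n_i+\nu$ and $n_i-1$. Equivalently, it consists of the maps $\mathcal E\to\mathcal Q$ that vanish at $\infty$ on the last $m$ summands.

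For a $p$-element set $I\subset\{1,\dots,p+m\}$, let $i(I)$ be the number of its elements exceeding $p$. Let $X_\ell(\mathbb K)$ be the set of nonzero polynomial vectors $\xi=(\xi_I)$ that satisfy the Plücker relations and
$$\deg\xi_I\le\ell+\nu\, i(I).$$
These are the nonzero decomposable sections of $(\bigwedge^p\mathcal E)(\ell)$. Each determines a $p$-dimensional subspace $V(\xi)\subset\mathbb K(s)^{p+m}$. Modulo scalars, $X_\ell(\mathbb C)$ is a projective variety $Y_\ell$.

For $M\in\mathcal M_n$ put
$$\chi_M(\xi)=\sum_I\xi_I\det M_I ,$$
where $M_I$ consists of the columns of $M$ indexed by $I$. The term indexed by $I$ has degree at most $\delta-i(I)$. Thus $\chi_M$ is linear in $\xi$ and takes values in $\Pi_\delta$. It is called *onto over $\mathbb K$* if every nonzero element of $\Pi_\delta$ is its value at a point of $X_\ell(\mathbb K)$.

**Lemma 3.2.** *Let $P=A^{-1}B$ be as in Section 2 and let $M=[\phi A\ \ {-B}]$.*

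1. *If $P$ has a robust regulator of order at most $p\nu+\ell$, then $\chi_M(\xi)$ is Hurwitz for some $\xi\in X_\ell(\mathbb K)$.*
2. *If $\xi\in X_\ell(\mathbb K)$ and $f=\chi_M(\xi)$ is Hurwitz of degree $\delta$, then $P$ has a robust regulator of order at most $p\nu+\ell$ whose closed loop polynomial divides $f$.*

*Proof.* 1. By Theorem 2.1 the regulator has a coprime factorization $C=N(\phi D_0)^{-1}$ with $\deg\det D_0\le\ell$. Let $\xi$ be the vector of maximal minors of $\left[\begin{smallmatrix}D_0\\N\end{smallmatrix}\right]$. Up to sign, $\xi_I/\det D_0$ is a minor of $\phi C$ of size $i(I)$. Since $C$ is proper, $\xi\in X_\ell(\mathbb K)$. The Cauchy–Binet formula gives $\chi_M(\xi)=\det(\phi AD_0-BN)$, which is Hurwitz.

2. Only the term with $I_0=\{1,\dots,p\}$ can have degree $\delta$, so $\deg\xi_{I_0}=\ell$. Hence $V(\xi)$ is the graph of a matrix $C_0$ with elements $\pm\xi_I/\xi_{I_0}$, $i(I)=1$, and $C=C_0/\phi$ is proper.

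Take a right coprime polynomial factorization $C_0=ND_0^{-1}$. The maximal minors of $\left[\begin{smallmatrix}D_0\\N\end{smallmatrix}\right]$ have no common factor, so $\xi$ is their multiple by a polynomial $g$. Consequently
$$\deg\det D_0\le\ell,\qquad f=g\det(\phi AD_0-BN).$$
Since $f$ does not vanish at the roots of $\phi$, the factorization $C=N(\phi D_0)^{-1}$ is coprime. Theorem 2.1 gives the claim. ∎

The matrices $[\phi A\ \ {-B}]$ are special elements of $\mathcal M_n$. The next lemma shows that arbitrary elements may be used in their place, so that only the degree of $\phi$ matters in what follows.

**Lemma 3.3.**

1. *If $\chi_M$ is onto over $\mathbb K$ for all $M$ in a nonempty Zariski open subset of $\mathcal M_n(\mathbb K)$, then a dense set of plants is assignable with order $p\nu+\ell$.*
2. *If there is $M\in\mathcal M_n(\mathbb K)$ such that $\chi_M(\xi)$ is nonconstant for every $\xi\in X_\ell(\mathbb K)$, then $q_{\mathbb K}>p\nu+\ell$.*

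*Proof.* For an $m\times p$ polynomial matrix $K$ of degree less than $\nu$, define
$$\Psi(A,B,K)=[\phi A\ \ {-B}]\begin{bmatrix}I&0\\K&I\end{bmatrix}=[\phi A-BK\ \ {-B}]\in\mathcal M_n.$$
The triangular factor is an automorphism of $\mathcal E$ and therefore permutes $X_\ell(\mathbb K)$. Hence $\chi$ has the same set of values for $\Psi(A,B,K)$ as for $[\phi A\ \ {-B}]$.

The image of $\Psi$ is dense. Indeed, a generic $[M_1\ \ M_2]$ has $M_2$ of full row rank at the roots of $\phi$, because $m\ge p$ and all $n_i\ge1$. Then $M_2K\equiv M_1 \pmod\phi$ has a solution of degree less than $\nu$, and one can take $B=-M_2$ and $A=(M_1-M_2K)/\phi$.

In the first item, the preimage under $\Psi$ of the given set is thus nonempty and Zariski open. Its projection to the pairs $(A,B)$ is dense, and Lemma 3.2 applies.

In the second item, the unit vectors of $X_\ell(\mathbb K)$ form a compact set. By Rouché's theorem there are $\beta>0$ and a neighborhood of $M$ such that, for $M'$ in this neighborhood, every $\chi_{M'}(\xi)$ has a root in $|s|<\beta$.

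The substitution $s\mapsto s-\beta$ preserves $\mathcal M_n(\mathbb K)$ and $X_\ell(\mathbb K)$, and it moves these roots to the right half plane. This gives a nonempty open set of matrices for which no value of $\chi$ is Hurwitz. Its preimage under $\Psi$ projects to a nonempty open set of pairs $(A,B)$. By Lemma 3.2 the corresponding plants have no robust regulator of order at most $p\nu+\ell$. ∎

The variety $Y_\ell$ also contains points that are not controllers. The following estimate controls all of its points at once. Let $\tau(\xi)\ge0$ be the number of zeros of $\xi$ as a section of $(\bigwedge^p\mathcal E^+)(\ell)$, counted with multiplicity. The subbundle $\mathcal V\subset\mathcal E^+$ determined by $V(\xi)$ has degree $\tau(\xi)-\ell$.

**Lemma 3.4.** *Let $m\ge2$. The points of $Y_\ell$ with $\tau(\xi)=\tau$ form a set of dimension at most $\Delta-\tau$. Moreover, $\dim Y_\ell=\Delta$.*

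*Proof.* Let $t$ be the number of zeros of $\xi$ as a section of $(\bigwedge^p\mathcal E)(\ell)$. The subbundle of $\mathcal E$ determined by $V=V(\xi)$ has degree $t-\ell$, and the points of $Y_\ell$ with this $V$ form a projective space of dimension $t$.

Let $V_1=V\cap(0\oplus\mathbb C(s)^m)$ and $j=\dim V_1\le p$. Let $V_2$ be the projection of $V$ to $\mathbb C(s)^p$. These spaces determine subbundles $\mathcal V_1\subset\mathcal O^m$ and $\mathcal V_2\subset\mathcal O^p$ of ranks $j$ and $p-j$. Denote their degrees by $-a$ and $-b$. The space $V$ is determined by them and a rational section $\psi$ of
$$\mathcal H=\mathcal{H}om\big(\mathcal V_2,(\mathcal O^m/\mathcal V_1)(\nu)\big).$$
Let $g$ be the total McMillan degree of the principal parts of $\psi$, and let $g_\infty$ be the contribution of $\infty$.

The subbundle of $\mathcal E$ determined by $V$ contains $\mathcal V_1(\nu)$. The quotient is the subsheaf of $\mathcal V_2$ on which $\psi$ is regular, and it has colength $g$. Hence
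$$t-\ell=j\nu-a-b-g.\tag{3}$$
The same computation applies to $\mathcal E^+$ with $\nu+1$ in place of $\nu$, and only the principal part at $\infty$ changes. Therefore
$$\tau\le t+j+g_\infty.\tag{4}$$

The parameters of $V$ are counted as follows.

- The two subbundles contribute at most $am+j(m-j)$ and $bp+j(p-j)$.
- The principal parts contribute at most $g(m+p-2j)-g_\infty$. Indeed, minimal realizations of degree $g$ and size $(m-j)\times(p-j)$ have $g(m+p-2j)$ parameters modulo similarity. The block belonging to $\infty$ is nilpotent in the local coordinate, which removes $g_\infty$ of them.
- The indices of $\mathcal H$ are nonnegative, so the regular sections contribute $a(p-j)+b(m-j)+(p-j)(m-j)(\nu+1)$.

Add these numbers and $t$, and use (3) and the identity $j(m+p-j)+(p-j)(m-j)=mp$. The dimension is at most
$$t+mp(\nu+1)+(\ell-t)(m+p-j)-j^2-g_\infty\ \le\ \Delta-t-j-g_\infty ,$$
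where $m+p-j\ge2$ was used. Only finitely many values of the discrete invariants occur, so (4) gives the first claim.

Finally, let $C_0$ be the sum of a polynomial matrix of degree at most $\nu$ and a strictly proper matrix of McMillan degree $\ell$. The graphs of such $C_0$ give a $\Delta$-dimensional family of points of $Y_\ell$. ∎

**Lemma 3.5.** *Let $m\ge2$, $\ell'=\max\{\ell-1,0\}$ and $n\ge d(\ell')$. For all $M$ in a nonempty Zariski open subset of $\mathcal M_n(\mathbb C)$, the set*
$$Z_M=\{\xi\in Y_\ell:\chi_M(\xi)=0\}$$
*has dimension at most $d(\ell)-n-1$. In particular, it is empty if $n\ge d(\ell)$.*

*Proof.* Put $\mu=\nu+1$ and $\lambda=\lfloor\bar n/p\rfloor$. The indices of $\mathcal Q$ are $\lambda$ or $\lambda+1$. The assumption reads $\bar n\ge mp\mu+\ell'(m+p-1)$, and it implies
$$\lambda\ge m\mu+\ell',\qquad \bar n\ge m(p\mu+\ell').\tag{5}$$

Call a line subbundle $L\cong\mathcal O(-k)$ of $\mathcal E^+$ *regular* if $\mathrm{Ext}^1(\mathcal E^+/L,\mathcal Q)=0$. Necessarily $k\ge-\mu$. For a regular $L$ the restriction $\mathcal M_n\to\mathrm{Hom}(L,\mathcal Q)$ is surjective. Thus $M|_L=0$ imposes exactly $\bar n+p(k+1)$ linear conditions on $M$.

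Suppose that $\chi_M(\xi)=0$. Then $M:\mathcal V\to\mathcal Q$ has a nonzero kernel $\mathcal K$. Let $L\cong\mathcal O(-k)$ be a direct summand of $\mathcal K$. The bundle $\mathcal E^+/L$ is filtered by the following three bundles.

- The bundle $\mathcal K/L$ has indices at most $\mu$.
- The bundle $\mathcal V/\mathcal K$ is a subsheaf of $\mathcal Q$.
- The bundle $\mathcal E^+/\mathcal V$ has nonnegative indices whose sum is at most $m\mu+\ell$.

By (5), all three have indices at most $\lambda+1$, so $L$ is regular. Only finitely many $k$ occur, since $\deg\mathcal K\ge-\ell-\bar n$ and the indices of $\mathcal K$ are at most $\mu$.

First let $k\le\ell+(p-1)\mu-2$. Then $m(k+1+\mu)\le\bar n$ by (5), and
$$h^0(\mathcal E^+(k))=p\max\{k+1,0\}+m(k+1+\mu)\le\bar n+p(k+1).$$
For $k\ge-1$ this is immediate. For $k<-1$ it follows from $m\ge p$ and $m\mu\le\bar n$. The bundles $L$ of degree $-k$ depend on at most $h^0(\mathcal E^+(k))-1$ parameters, which is less than the number of conditions. Hence the matrices that vanish on a regular $L$ of such a degree lie in a proper subvariety of $\mathcal M_n$. They are discarded.

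Next let $k\ge\ell+(p-1)\mu-1$. The indices of $\mathcal V$ are at most $\mu$ and have sum $\tau-\ell$, so each is at least $-\ell-(p-1)\mu$. Therefore
$$h^0(\mathcal V(k))=p(k+1)+\tau-\ell.$$
By Lemma 3.4, the triples $(\xi,L,M)$ with $L\subset\mathcal V$ regular and $M|_L=0$ form a set of dimension at most
$$(\Delta-\tau)+\big(p(k+1)+\tau-\ell-1\big)+\big(\dim\mathcal M_n-\bar n-p(k+1)\big).$$
This equals $\dim\mathcal M_n+d(\ell)-n-1$. The claim follows from the theorem on the dimension of generic fibres. ∎

The last lemma works over both fields, and it covers the small degrees excluded in Lemma 3.5.

**Lemma 3.6.** *Let $p\ge2$ and $\ell=\ell_{\mathbb R}$. Then $\chi_M$ is onto over $\mathbb K$ for all $M$ in a nonempty Zariski open subset of $\mathcal M_n(\mathbb K)$.*

*Proof.* Write $\ell=\alpha m+r$ with $0\le r<m$, and put
$$c=\nu+\alpha,\qquad k=\ell+(p-1)(c+1),\qquad\mathcal I=\mathcal O(c+1)^{p-1}.$$
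Inequality (2) is equivalent to
$$\bar n<m(k+\nu+1).\tag{6}$$
If $\ell=0$, then $\bar n\ge p(c+1)$ because $n\ge p$. If $\ell\ge1$, the minimality of $\ell$ gives $\bar n\ge mp(\nu+1)+m(\ell-1)\ge p(c+2)$.

*Linearization.* Call $v\in H^0(\mathcal E(k))$ *admissible* if it vanishes nowhere and the cokernel $\mathcal B_v$ of $v:\mathcal O(-k)\to\mathcal E$ is balanced. This is a Zariski open condition, and it gives
$$\mathcal B_v\cong\mathcal O(c+1)^{p-1+r}\oplus\mathcal O(c)^{m-r}.$$
The spaces $\mathrm{Hom}(\mathcal I,\mathcal B_v)$ have constant dimension. They form a vector bundle, defined over $\mathbb R$, on the set of admissible $v$. For $\iota=(\iota_1,\dots,\iota_{p-1})\in\mathrm{Hom}(\mathcal I,\mathcal B_v)$, the product
$$\xi(v,\iota)=v\wedge\iota_1\wedge\dots\wedge\iota_{p-1}$$
does not depend on the local lifts of the $\iota_i$ to $\mathcal E$. It belongs to $X_\ell\cup\{0\}$.

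If $Mv=0$, then $M$ induces a map $\overline M:\mathcal B_v\to\mathcal Q$. Call such a triple $(M,v,\iota)$ *good* if the two linear maps
$$M:H^0(\mathcal E(k))\to H^0(\mathcal Q(k)),\qquad H^0(\mathcal E(k))\ni w\mapsto\det[Mw\ \ \overline M\iota]\in\Pi_\delta\tag{7}$$
are surjective.

Suppose that a good triple over $\mathbb K$ is given. Let $v'$ vary near $v$, and extend $\iota$ to a smooth local section $\iota(v')$ over $\mathbb K$. The map $v'\mapsto\chi_M(\xi(v',\iota(v')))$ vanishes at $v$. Since $Mv=0$, its derivative at $v$ is the second map in (7). Its image therefore contains a neighborhood of zero, and scaling $\xi$ shows that $\chi_M$ is onto over $\mathbb K$.

*Genericity.* Over the open set where the first map in (7) is surjective, the pairs $(M,v)$ with $Mv=0$ form a vector bundle. The good triples are thus a Zariski open subset of a vector bundle over an open part of that bundle. Their projection to $\mathcal M_n$ is Zariski open.

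For a real $M$ in this projection, first $v$ and then $\iota$ can be chosen real. This is because a nonempty Zariski open subset of a vector space defined over $\mathbb R$ has real points. It remains to exhibit one good triple.

*A good triple.* Let $J=\{1,p+1,\dots,p+m-1\}$. Put $c_2=\dots=c_p=c+1$. For $j\in J$ choose $c_j\in\{c,c+1\}$, with exactly $r$ of them equal to $c+1$. Let $\mathcal B=\bigoplus_j\mathcal O(c_j)$, and let $\iota$ be the inclusion of the summands $2,\dots,p$.

Denote the indices of $\mathcal E$ by $e_j$, so that $e_j=0$ for $j\le p$ and $e_j=\nu$ otherwise. Define $\rho:\mathcal E\to\mathcal B$ by
$$\rho_{jj}=s^{c_j-e_j},\qquad\rho_{j,j+1}=-1,$$
with all other elements zero. It has full row rank at every point, including $\infty$. Its kernel is $\mathcal O(-k)$, so $\mathcal B=\mathcal B_v$ for an admissible $v$. Since $c_p>\nu$, the map $\rho(\infty)$ sends the last $m$ summands of $\mathcal E$ into the last $m-1$ summands of $\mathcal B$.

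Embed $\mathcal I$ as a subbundle of $\mathcal Q$ by the bidiagonal matrix with $s^{n_i+\nu-c-1}$ at $(i,i)$ and $1$ at $(i+1,i)$. The quotient is $\mathcal O(\kappa)$, where
$$\kappa=\bar n-(p-1)(c+1)=\delta-k.$$
The lower bounds on $\bar n$ give $\kappa>c_j$ for all $j\in J$.

Put $\beta_1=\kappa-c_1$. For the other $j\in J$, choose integers $0\le\beta_j\le\kappa-c_j-1$ so that the intervals $[\beta_j,\beta_j+k+c_j]$, $j\in J$, cover $\{0,\dots,\delta\}$. This is possible because the first interval ends at $\delta$, and by (6) the numbers of integers in the intervals add up to $m(k+\nu+1)+\ell\ge\delta+1$.

The monomials $s^{\beta_j}$ are maps to $\mathcal O(\kappa)$, from $\mathcal O(c_1)$ for $j=1$ and from $\mathcal O(c_j+1)$ for $j>p$. They lift to $\mathcal Q$, since $\mathrm{Ext}^1(\mathcal O(x),\mathcal I)=0$ for $x\le c+2$. The lifts and the embedding of $\mathcal I$ define a map $\overline M:\mathcal B\to\mathcal Q$ that vanishes at $\infty$ on the last $m-1$ summands. Hence $M=\overline M\rho\in\mathcal M_n$.

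The map $H^0(\mathcal E(k))\to H^0(\mathcal B(k))$ is surjective because $H^1(\mathcal O)=0$. Up to a nonzero constant, the second map in (7) is $M$ followed by $\mathcal Q\to\mathcal O(\kappa)$. Its image is
$$\sum_{j\in J}s^{\beta_j}\Pi_{k+c_j}=\Pi_\delta.$$
The image of the first map also contains $H^0(\mathcal I(k))$, so the first map is surjective as well. ∎

*Proof of Theorem 3.1.* Consider first the upper bounds for $p=1$. Then $X_\ell\cup\{0\}$ is a vector space of dimension $\Delta+1$. If $n\le d(\ell)$, the linear map $\chi_M$ is surjective for
$$M=[s^{n+\nu}\ \ s^{\beta_1}\ \cdots\ s^{\beta_m}],\qquad\beta_j=\min\{n-1,(j-1)(\ell+\nu+1)\}.$$
It is therefore surjective for generic $M$ over either field, and bijective if $n=d(\ell)$. Lemma 3.3 gives assignability with order $p\nu+\ell_{\mathbb C}$ over both fields.

Let $p\ge2$. Lemmas 3.3 and 3.6 give assignability with order $p\nu+\ell_{\mathbb R}$ over both fields. This proves the complex upper bound if $n<d(0)$. Moreover $\ell_{\mathbb R}\le\ell_{\mathbb C}+p-1$, because
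$$d(\ell_{\mathbb C}+p-1)-(p-1)(m-1)=d(\ell_{\mathbb C})+p(p-1)>n.$$

If $n\ge d(0)$, then Lemma 3.5 applies with $\ell=\ell_{\mathbb C}$. Take $M$ as in that lemma and let $0\ne f\in\Pi_\delta$. The condition $\chi_M(\xi)\in\mathbb Cf$ consists of $\delta$ linear equations on the projective variety $Y_\ell$, whose dimension is $\Delta\ge\delta$. Its solution set is nonempty and has dimension at least $d(\ell)-n$, so it is not contained in $Z_M$. Thus $\chi_M$ is onto over $\mathbb C$, and Lemma 3.3 gives the complex upper bound.

It remains to show that $q_{\mathbb K}\ge p\nu+\ell_{\mathbb C}$. For $\ell_{\mathbb C}=0$ this follows from Theorem 2.1. Otherwise put $\ell=\ell_{\mathbb C}-1$ and $n_0=d(\ell)<n$. By Lemma 3.5, or by the bijectivity above if $p=1$, there is a real $M_0\in\mathcal M_{n_0}$ such that $\chi_{M_0}$ vanishes nowhere on $X_\ell(\mathbb C)$. Multiplying its rows by suitable powers of $s$ gives $M\in\mathcal M_n$ with
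$$\chi_M=s^{n-n_0}\chi_{M_0}.$$
All values of $\chi_M$ are nonconstant, so Lemma 3.3 gives $q_{\mathbb K}>p\nu+\ell$ for both fields. ∎

## 4. Real Plants with Two Inputs and Two Outputs

For $m=p=2$ the sufficient condition (2) is also necessary.

**Theorem 4.1.** *Let $m=p=2$, $n\ge2$ and $\nu\ge0$. Then*
$$q_{\mathbb R}=2\nu+\ell_{\mathbb R}=2\nu+\max\left\{0,\left\lceil\tfrac23\big(\lfloor n/2\rfloor-\nu-1\big)\right\rceil\right\}.$$

The proof uses the following fact about multiplication of polynomials.

**Lemma 4.2.** *Let $w_0$ be a real polynomial of degree $\omega$. Let $S'\subset\Pi_{\omega+e}$ be a real subspace of codimension $e+1$ that contains $w_0\Pi_e$. Then there is a real $w\in\Pi_\omega$ such that $gw\notin S'$ for every nonzero $g\in\Pi_e$.*

*Proof.* Complexify, and let $g\neq0$ satisfy $\deg\gcd(g,w_0)=\gamma$. The space $g\Pi_\omega\cap w_0\Pi_e$ has dimension $\gamma+1$, so $g\Pi_\omega+w_0\Pi_e$ has codimension $\gamma$ in $\Pi_{\omega+e}$. Hence $gw\in S'$ imposes at least $e+1-\gamma$ linear conditions on $w$. Up to a scalar, such $g$ depend on at most $e-\gamma$ parameters. The unsuitable $w$ therefore lie in a proper subvariety, which cannot contain all real points. ∎

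*Proof of Theorem 4.1.* For $\ell\ge0$ put $h=\nu+2+\lfloor3\ell/2\rfloor$. Condition (2) reads $n<2h$, which gives the stated value of $\ell_{\mathbb R}$.

By Theorem 3.1 and Lemma 3.3, it is enough to find, for each $\ell$ and each $n\ge2h$, a real $M\in\mathcal M_n$ such that $\chi_M$ takes no constant value on $X_\ell(\mathbb R)$. Rows can be multiplied by powers of $s$, so let $n=2h$. Put $e=\ell+\nu$. Then $\delta=4e+4$ if $\ell$ is even, and $\delta=4e+3$ if $\ell$ is odd.

*The form of the plant.* Let $a,b$ be coprime real polynomials of degrees $h+\nu$ and $h-1$. Let $a_1\in\Pi_{h+\nu}$ and $b_1\in\Pi_{h-1}$ be real, and put $w=ab_1-a_1b$. For $\varepsilon>0$ consider
$$M=\begin{bmatrix}a&-\varepsilon a_1&b&-\varepsilon b_1\\ \varepsilon a_1&a&\varepsilon b_1&b\end{bmatrix}\in\mathcal M_n .$$
For $\xi\in X_\ell(\mathbb R)$ denote
$$x=\xi_{12},\qquad y=\xi_{14}-\xi_{23},\qquad z=\xi_{34},\qquad g=\varepsilon(\xi_{13}+\xi_{24}).$$
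Computing the minors of $M$ gives $\chi_M(\xi)=\Lambda_\varepsilon(x,y,z,g)$, where
$$\Lambda_\varepsilon(x,y,z,g)=x(a^2+\varepsilon^2a_1^2)+y(ab+\varepsilon^2a_1b_1)+z(b^2+\varepsilon^2b_1^2)+gw .$$
This is a linear map from $\Pi_\ell\times\Pi_e\times\Pi_{e+\nu}\times\Pi_e$ to $\Pi_\delta$. Its domain has dimension $4e+4$, and $\Lambda_\varepsilon=\Lambda_0+O(\varepsilon^2)$.

The Plücker relation $\xi_{12}\xi_{34}-\xi_{13}\xi_{24}+\xi_{14}\xi_{23}=0$ becomes
$$y^2+\varepsilon^{-2}g^2-4xz=(\xi_{13}-\xi_{24})^2+(\xi_{14}+\xi_{23})^2.\tag{8}$$
Thus the left hand side is nonnegative on the real axis. Moreover $(x,y,z,g)\ne0$, since otherwise (8) would give $\xi=0$.

Let $S$ be the space of the polynomials $xa^2+yab+zb^2$. If such a sum is zero, then $b$ divides $x$. As $\deg b>e$, this gives $x=0$, and in the same way $y=z=0$. Hence $\dim S=3e+3$. Only the term $xa^2$ can reach the degree $\delta$, and it does so when $\deg x=\ell$.

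*The choice of $a$ and $b$ for even $\ell$.* Take $a=(1-s)^{h+\nu}$ and $b=s^{h-1}$. Then $1\notin S$. Indeed, $1=xa^2+yab+zb^2$ would imply $\deg x<\ell$ and $x\equiv a^{-2}\pmod{s^{h-1}}$. But $\ell<h-1$, and the Taylor coefficient of $s^\ell$ in $a^{-2}$ is positive.

*The choice of $a$ and $b$ for odd $\ell$.* Let $T$ and $U$ be the Chebyshev polynomials of the first and second kinds, of degrees $h+\nu$ and $h+\nu-1$. They satisfy $T^2-(s^2-1)U^2=1$. The roots of $U$ are real, so $U=ub$ with $u$ real and monic of degree $\nu$. Put
$$R=(s^2-1)u^2,\qquad\sigma=s^{\nu+1},\qquad a=T+\sigma b.$$
The leading coefficients of $T$ and $b$ are positive, so $\deg a=h+\nu$. The Chebyshev identity becomes
$$a^2-2\sigma ab+(\sigma^2-R)b^2=1,\tag{9}$$
which also shows that $a$ and $b$ are coprime. Since $\ell\ge1$, one has $\deg\sigma\le e$ and $\deg(\sigma^2-R)\le2\nu+1\le e+\nu$. Hence $1\in S$.

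*The choice of $a_1$ and $b_1$.* In both cases
$$S'=(S+\mathbb R)\cap\Pi_{\delta-1}$$
has codimension $e+1$ in $\Pi_{\delta-1}$. It contains $ab\,\Pi_e$, and $\deg(ab)+e=\delta-1$. Lemma 4.2 gives a real $w$ of degree at most $\deg(ab)$ such that $gw\notin S+\mathbb R$ for every nonzero $g\in\Pi_e$. Since $a$ and $b$ are coprime, $w=ab_1-a_1b$ for some $a_1,b_1$ of the permitted degrees.

*Conclusion.* If $\ell$ is even, then $\Lambda_0$ is injective as a map into $\Pi_\delta/\mathbb R$. The same holds for $\Lambda_\varepsilon$ when $\varepsilon$ is small. Hence $\chi_M$ takes no constant value on $X_\ell(\mathbb R)$.

If $\ell$ is odd, then $\Lambda_0$ is an injective map between spaces of equal dimension. So $\Lambda_\varepsilon$ is invertible for small $\varepsilon$, and (9) gives
$$\Lambda_\varepsilon^{-1}(1)=(1,\,-2\sigma,\,\sigma^2-R,\,0)+O(\varepsilon^2).$$
At this point the left hand side of (8) equals $4R+O(\varepsilon^2)$. Choose $s_0\in(-1,1)$ with $u(s_0)\ne0$. Then $R(s_0)<0$, so for small $\varepsilon$ the left hand side of (8) is negative at $s_0$. The same is true for every nonzero real multiple of $\Lambda_\varepsilon^{-1}(1)$. A constant value of $\chi_M$ on $X_\ell(\mathbb R)$ would make $(x,y,z,g)$ such a multiple, which contradicts (8). ∎

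**Corollary 4.3.** *For $n\ge2$, real controllers of order at most $\ell$ stabilize a dense set of real strictly proper $2\times2$ plants of degree $n$ if and only if*
$$n\le3\ell+3-(\ell\bmod2).$$

*Proof.* Take $\nu=0$ in Theorem 4.1. ∎

The sufficiency in this corollary is condition (1) of Rosenthal and Wang, and the corollary shows that their condition is sharp for $m=p=2$. For instance, a first order controller has eight parameters, and with a plant of degree six the closed loop has seven poles. Nevertheless, an open set of such real plants has no real stabilizing controller of order at most one.

**Example 2.** Let $m=p=2$ and $\phi=s(s^2+1)$, which is the internal model of the quadruple tank controller in Laakkonen (2017). Theorems 3.1 and 4.1 give the following generic orders.

| $n$ | 2–9 | 10 | 11 | 12–13 | 14–15 | 16 |
|---|---|---|---|---|---|---|
| $q_{\mathbb C}$ | 6 | 6 | 7 | 7 | 8 | 8 |
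| $q_{\mathbb R}$ | 6 | 7 | 7 | 8 | 8 | 9 |

## 5. Concluding Remarks

The least order of a robust error feedback regulator for generic strictly proper plants was determined over $\mathbb C$, and over $\mathbb R$ for $p=1$ and for $m=p=2$. In these cases it depends on the signal generator only through $\nu$. For the other real sizes it was determined exactly when $\ell_{\mathbb R}=\ell_{\mathbb C}$, which includes $n<mp+p\nu(m-1)$, and otherwise only within $p-1$ states.

The results concern the order alone and give no bounds on gains or stability margins. The remaining real cases, and controllers that measure other outputs besides the error, are left for future work.
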